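# Multi-objective Contextual Bandits with Any Number of Objectives: Which Notions of Optimality Can Be Learned, and How Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tekin and Turğay showed that a contextual multi-armed bandit (MAB) with a dominant and a non-dominant objective can be learned with sublinear regret in both, however the contexts arrive. They left the case of more objectives open. We settle this question, and the same question for every rule that selects a Pareto optimal reward vector. An upper semicontinuous rule can be learned under every context process. Any other rule of Baire class one can be learned if and only if the time-averaged laws of the contexts are uniformly absolutely continuous. The remaining rules can never be learned. Lexicographic optimality is of the first kind for two objectives and of the second kind for three or more. For three or more objectives we also determine the minimax regret under a margin condition that allows exact ties. With Hölder exponent $\alpha$, context dimension $d$ and margin exponent $\kappa$, it is $\tilde\Theta(T^{(2\alpha+d)/((2+\kappa)\alpha+d)})$. For i.i.d. contexts with a density bounded below, we find a faster rate with three regimes, which is tight when $\kappa\le2$ or $d\ge3$ in the range $\alpha\kappa\le1$.

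**Index Terms.** Contextual MAB, multi-objective MAB, lexicographic optimality, learnability, minimax regret.

## I. Introduction

Many sequential decisions have several objectives with a clear order of importance. A treatment should first be safe, then effective, then cheap. A learner for such a task should earn, in every objective, nearly as much as an oracle that knows the expected rewards and respects the order.

Tekin and Turğay [1] achieved this for two objectives. Their rewards are Hölder continuous in a $d$-dimensional context, their contexts are arbitrary, and their regret is $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ in each objective. They defined the same regret for more objectives and asked for an algorithm that makes it sublinear [1, Sec. VI-B]. Later work with many objectives changes the regret, gives the learner prior information, or bounds the trade-offs between objectives [2]–[5].

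Behind this question lies a broader one. With vector rewards the designer has to choose what "optimal" means, and needs to know which choices can be learned. We call a rule that selects a Pareto optimal reward vector a *benchmark*. Our main result, Theorem 1, decides learnability for every benchmark and every context process.

| Benchmark | Sublinear regret on every instance | Worst-case regret |
|---|---|---|
| Upper semicontinuous | under every process | $o(T)$ |
| Baire class one, not upper semicontinuous | exactly under regular processes | $\Theta(T)$ |
| Not Baire class one | under no process | not $o(T)$ |

A function is of Baire class one if it is a pointwise limit of continuous functions. A process is *regular* if its time-averaged laws are uniformly absolutely continuous with respect to one probability measure.

The question of [1] therefore has an exact answer. With three or more objectives, one algorithm succeeds under every regular process, including every stationary one. No algorithm succeeds under any other process, even if it knows the process in advance.

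Theorems 2 and 3 give the speed of learning for three or more lexicographic objectives. Theorems 4 and 5 show that two assumptions of the model cannot simply be dropped: quantitative smoothness of the rewards and finiteness of the arm set.

Section II reviews related work and Section III states the problem. Section IV gives the algorithms and Section V analyzes the regret. Section VI considers larger models, Section VII gives examples, and Section VIII concludes.

## II. Related Work

**Table I. Guarantees for lexicographic bandits.**

| Work | Objectives | Contexts | Regret notion | Further requirement |
|---|---|---|---|---|
| [1] | 2 | arbitrary | every objective | none |
| [2], prior-free case | any | none | priority-based | none |
| [3], [4] | any | none | every objective | known trade-off bound |
| Theorem 1 | any | regular (necessary for three or more) | every objective | none |
| Theorem 2 | three or more | arbitrary | every objective | margin condition |

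### A. The Multi-objective MAB

Pareto regret and scalarized regret [6] reduce performance to one number. They do not control each objective separately.

Hüyük and Tekin [2] prove an $\tilde O(T^{2/3})$ bound on priority-based regret, which charges an arm only in the first objective where it is suboptimal. They note that their argument does not bound the regret in every objective. Xue et al. [3]–[5] bound that regret when gains in later objectives are at most a constant multiple of losses in earlier ones. The paper [3] also gives a lower bound in terms of this constant, and removes the need to know it for two objectives.

Our rule (2) uses the nested candidate sets of [1], [2], [4]. That a discontinuous benchmark can force linear *worst-case* regret is known in other settings, such as Stackelberg games [7]. Our negative results mainly concern the stronger failure on one fixed instance.

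### B. The Contextual MAB

With one objective and i.i.d. contexts, continuity of the rewards suffices for consistency [8]. Rates are known for arbitrary contexts [9] and under a margin condition [10]. As in classification [11], we find that a lower bound on the density changes the rate.

Hanneke [12] and Blanchard, Hanneke and Jaillet [13] characterize the processes under which all measurable targets or rewards can be learned. Regularity is an in-expectation analogue of Condition 1 in [12]. In our problem such a condition is necessary even for Hölder rewards, which can be learned under every process when there are at most two objectives.

### C. Techniques

Topological criteria for consistent estimation and testing go back to [14], [15]. Appendix A uses a gliding-hump argument of the kind behind Grothendieck's weak compactness criterion [16].

Our second algorithm combines multilevel Monte Carlo [17] with optimism and online weights on the objectives, as in [19]. That an optimal value can be cheaper to estimate than an optimal policy was observed for linear models in [18]. Our first lower bound on rates uses moment matching [21].

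## III. Problem Description

### A. System Model

There are $K\ge2$ arms and $q\ge1$ objectives. Unless marked otherwise, all norms are maximum norms. The *context process* $(x_t)_{t\ge1}$ is any random or deterministic sequence in $\mathcal X=[0,1]^d$, drawn before play.

In round $t$ the learner observes $x_t$, selects an arm $a_t$, and observes $r_t=r_t(a_t)\in\mathbb R^q$. Given the contexts, rewards are independent across rounds, and the law of $r_t(a)$ depends only on $(x_t,a)$. Its mean is $\mu_a(x_t)\in[0,1]^q$, and the noise in each coordinate is 1-sub-Gaussian.

Let $\mu(x)\in\mathcal M:=[0,1]^{K\times q}$ be the matrix with rows $\mu_a(x)$. An *instance* is a choice of reward laws that satisfies the following assumption.

**Assumption 1.** For fixed $L>0$ and $\alpha\in(0,1]$, we have $\|\mu(x)-\mu(x')\|\le L\|x-x'\|^\alpha$ for all $x,x'\in\mathcal X$.

Write $D=d/\alpha$. All our negative results use rewards with independent Bernoulli coordinates.

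### B. Definitions of Benchmarks and Regret

Let $\mathcal C(M)$ be the convex hull of the rows of $M$. It consists of the expected reward vectors $\sigma M$ of distributions $\sigma$ over the arms.

**Definition 1.** A *benchmark* is a Borel map $\psi:\mathcal M\to[0,1]^q$ such that $\psi(M)$ is Pareto optimal in $\mathcal C(M)$. That is, $\psi(M)\in\mathcal C(M)$, and no other point of $\mathcal C(M)$ is at least as large in every coordinate. It is *upper semicontinuous* (u.s.c.) if each of its coordinates is.

The *lexicographic benchmark* returns the lexicographically largest row. Let $a^*(M)$ be the smallest index of such a row.

Following [1], define
$$
\mathrm{Reg}^i(T)=\sum_{t=1}^T\big[\psi^i(\mu(x_t))-\mu^i_{a_t}(x_t)\big],
\qquad
R(T)=\mathrm E\Big[\max_i\,\mathrm{Reg}^i(T)^+\Big].
$$

**Definition 2.** A benchmark is *learnable* under a context process if some learner has $R(T)=o(T)$ on every instance. The learner may randomize and may know $T$, $\psi$, $L$, $\alpha$ and the law of the process.

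### C. Conditions on the Contexts

Let $\nu_T(B)=\frac1T\sum_{t\le T}\Pr(x_t\in B)$.

**Definition 3.** The process is *regular* if there is a probability measure $\lambda$ such that $\sup_T\nu_T(B)\to0$ as $\lambda(B)\to0$.

Stationary processes are regular. So are processes with values in a fixed finite set, and processes whose marginals have uniformly bounded densities.

A deterministic sequence of distinct points is never regular. Indeed, for $B_T=\{x_t:T<t\le2T\}$ we have $\lambda(B_T)\to0$ for every $\lambda$, while $\nu_{2T}(B_T)=1/2$.

For rates we need one more notion. For each row of $M$ that differs from the lexicographically largest row, take its deficit in the first coordinate where the two differ. Let $\Delta(M)>0$ be the smallest such deficit, or $\infty$ if there is none.

**Assumption 2 (margin, used only for rates).** For some $\kappa>0$ and $C_0\ge1$,
$$\nu_T\{x:\Delta(\mu(x))\le u\}\le C_0u^\kappa\qquad\text{for all }u>0.$$

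This limits near-ties only. Exact ties, which are what make the later objectives matter, may occur at every context.

Constants in $O(\cdot)$ may depend on all fixed parameters, including $K$ and $q$. A tilde hides powers of $\log T$.

## IV. The Learning Algorithms

Let $\mathcal P_m$ be the partition of $\mathcal X$ into $m^d$ equal cubes. Put $A=\log(2KqT^3)$ and $H=L+\sqrt{2A}$. Sample means are always clipped to $[0,1]$.

### A. Exploring Every Cube

**Algorithm 1** (inputs: $m$, $n$ and a decision rule).

1. Find the cube $p\in\mathcal P_m$ that contains $x_t$.
2. If some arm has been played fewer than $n$ times in $p$, play it.
3. Otherwise apply the decision rule to the matrix $\hat M$ of sample means from those $Kn$ plays.

We use two decision rules.

The first applies to any benchmark of Baire class one. There are $k$-Lipschitz maps $\psi_k:\mathcal M\to[0,1]^q$ that converge pointwise to $\psi$. To obtain them, approximate the defining continuous functions uniformly by Lipschitz functions, and repeat terms to slow the growth of the constants. If $\psi$ is u.s.c., we take
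$$\psi_k^i(M)=\sup_{M'}\{\psi^i(M')-k\|M-M'\|\},$$
which decreases to $\psi^i(M)$. Define
$$
\gamma_k(M)=\min_\sigma\max_i\big(\psi_k^i(M)-(\sigma M)^i\big)^+. \tag{1}
$$
The rule $\mathrm{Mix}_k$ draws an arm from the lexicographically least minimizer in (1) at $\hat M$.

The second rule is for the lexicographic benchmark. Let $\mathcal A_0$ be the set of all arms, and put
$$
\mathcal A_i=\Big\{a\in\mathcal A_{i-1}:\hat M_a^i\ge\max_{a'\in\mathcal A_{i-1}}\hat M_{a'}^i-2v\Big\},\qquad i=1,\dots,q. \tag{2}
$$
The rule $\mathrm{Lex}_v$ returns the smallest index in $\mathcal A_q$.

### B. Auditing and Tracking

The second algorithm is for the lexicographic benchmark and i.i.d. contexts with density at least $c_0\in(0,1]$. It does not try to identify the optimal arm in every cube. An *audit* explores a few cubes to estimate the oracle's average reward $V=\mathrm E\,\psi(\mu(x_1))$. A *tracker* then adjusts weights on the objectives so as to earn that reward.

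Define
$$
\beta=\min\Big\{\frac{\kappa}{2+D},\ \frac{\kappa}{2+2\kappa},\ \frac{1+\kappa}{2+D+\kappa}\Big\},
\qquad b=\min\{\beta,1/3\}. \tag{3}
$$
Time is split into epochs of lengths $N=1,2,4,\dots$. Each epoch keeps only one item from the past: the target $\hat V$ output by the previous audit, initially $0$. With $c_1=c_0/(2^{d+2}K)$, its parameters are
$$
\varepsilon=N^{-b},\qquad J=\lfloor\log_2(c_1\varepsilon^{-1/\kappa})\rfloor,\qquad W_\ell=\lceil\varepsilon^{-2}2^{-\kappa\ell}\rceil\quad(0\le\ell\le J),
$$
$$
h=N^{-1/(2+D+\kappa)},\qquad v=Hh,\qquad \phi=\min\{1,C_0(12v)^\kappa\}.
$$
If $J<0$ or $\sum_\ell W_\ell>N/2$, the audit is skipped and outputs $0$. This happens only when $N$ is below a constant.

**Algorithm 2** (one epoch).

*Audit.*

1. The first $\sum_\ell W_\ell$ rounds are *anchors*, with $W_\ell$ of them assigned in advance to level $\ell$. Each anchor plays a uniformly random arm.
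2. Let $m'=\lceil2^{J/\alpha}\rceil$. In each cube of $\mathcal P_{m'}$, label the later arrivals cyclically with the arms. If the cube contains the context of a level-$\ell$ anchor, its first $K4^\ell$ later arrivals play their labels.
3. Let $\pi_\ell(x)$ be the arm that $\mathrm{Lex}_{H2^{-\ell}}$ selects from the first $K4^\ell$ labeled rewards in the cube of $x$. Let $\pi_{-1}$ select no arm.
4. Output the following vector, clipped to $[0,1]^q$, or output $0$ if a required sample is missing:
$$
\sum_{\ell=0}^J\frac K{W_\ell}\sum_{t\text{ an anchor of level }\ell}r_t\Big(\mathbb 1\{a_t=\pi_\ell(x_t)\}-\mathbb 1\{a_t=\pi_{\ell-1}(x_t)\}\Big). \tag{4}
$$

*Tracker.* Start with any probability vector $w=(w^0,\dots,w^q)$. In every round:

5. Find the cube of $\mathcal P_{\lceil h^{-1/\alpha}\rceil}$ that contains $x_t$. Let $k_a$ and $\hat\mu_a$ be the count and sample mean of arm $a$ in this cube, with $\hat\mu_a=0$ if $k_a=0$. Put $u_a=\sqrt{2A/\max(k_a,1)}+Lh$.
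6. Apply $\mathrm{Lex}_{3v}$ to the arms with $u_a\le3v$, if there are any. Set $z_t(a)=1$ for those among them that it does not return. Set $z_t(a)=0$ for all other arms.
7. Unless the audit claims the round, play an arm that maximizes
$$\sum_{i=1}^qw^i(\hat\mu_a^i+2u_a)-w^0z_t(a).$$
8. Put $g_t^0=z_t(a_t)-\phi$ and $g_t^i=\hat V^i-r_t^i$ for $i\ge1$. Replace $w$ by the Euclidean projection of $w+g_t/\sqrt N$ onto the simplex.

Coordinate $0$ is an artificial objective. It limits how often the tracker plays a well-sampled arm that appears suboptimal. This allows the tracking error to fall below the estimation accuracy $h$.

## V. Regret Analysis

### A. Preliminaries

**Lemma 1.** Suppose samples are collected from at most $T$ cubes of $\mathcal P_m$. With probability at least $1-1/T$, the following holds for all these cubes $p$, all arms $a$ and all $k\le T$. If $a$ is sampled $k$ times in $p$, the mean of these $k$ samples is within $\sqrt{2A/k}+Lm^{-\alpha}$ of $\mu_a(x)$ for every $x\in p$.

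*Proof.* Condition on the contexts. By the sub-Gaussian martingale bound, the first $k$ noise terms of a given cube, arm and objective sum to more than $\sqrt{2kA}$ in absolute value with probability at most $2e^{-A}$. There are at most $KqT^2$ such events. Assumption 1 bounds the bias. ∎

**Lemma 2.** If $\|\hat M-M\|\le v$ and $\Delta(M)>4v$, then $\mathrm{Lex}_v$ returns $a^*(M)$.

*Proof.* Let $y$ be the optimal row. Suppose $\mathcal A_{i-1}$ consists of the arms that agree with $y$ in the first $i-1$ coordinates. Each of them has either $M_a^i=y^i$ or $M_a^i<y^i-4v$. The maximum in (2) is within $v$ of $y^i$, so exactly the arms of the first kind survive. The claim follows by induction. ∎

For a fixed learner and process, let $G_T(\mu)=\frac1T\mathrm E\sum_t\mu_{a_t}(x_t)$ under Bernoulli rewards.

**Lemma 3.**

(a) $\|G_T(\mu)-G_T(\mu')\|\le(qT+1)\sup_x\|\mu(x)-\mu'(x)\|$.

(b) For every $M$ and $\delta>0$ there is $\eta>0$ with the following property. If $y$ is within $\eta$ of $\mathcal C(M)$ and $y\ge\psi(M)-\eta$ in every coordinate, then $\|y-\psi(M)\|\le\delta$.

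*Proof.* (a) Let $s$ be the supremum. Couple the two runs by using the same contexts, the same random seed and the same uniform variables for the rewards. The runs coincide with probability at least $1-qTs$, and then their averages differ by at most $s$.

(b) Otherwise, a limit point of counterexamples would lie in $\mathcal C(M)$, dominate $\psi(M)$ and differ from it. ∎

### B. Which Benchmarks Are Learnable

A bounded u.s.c. function is of Baire class one, so exactly one of the following cases applies.

**Theorem 1.** Let $\psi$ be any benchmark.

1. If $\psi$ is u.s.c., one learner has $R(T)=o(T)$ uniformly over all instances and all context processes.
2. If $\psi$ is of Baire class one but not u.s.c., it is learnable under a process **if and only if the process is regular**. One learner works for all regular processes and all $L,\alpha$. Under every process, every learner has worst-case regret $\Omega(T)$.
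3. If $\psi$ is not of Baire class one, it is not learnable under any process.

*Proof. Upper bounds.* Run Algorithm 1 with $m=\lceil T^{1/(2d)}\rceil$, $n=\lceil T^{1/4}\rceil$ and the rule $\mathrm{Mix}_k$, where $k=\lceil\log T\rceil$. Put $v=\sqrt{2A/n}+Lm^{-\alpha}$, so that $kv\to0$. Define
$$e_k(M)=\max_i\big(\psi^i(M)-\psi_k^i(M)\big)^++\gamma_k(M)\le2.$$
Since $\psi(M)\in\mathcal C(M)$, we have $\gamma_k(M)\le\|\psi_k(M)-\psi(M)\|$. Hence $e_k\to0$ pointwise.

The function $\gamma_k$ is $(k+1)$-Lipschitz. If $\|\hat M-M\|\le v$ and $\sigma$ is the distribution chosen at $\hat M$, then
$$
\psi^i(M)-(\sigma M)^i\le\psi^i(M)-\psi_k^i(M)+\gamma_k(\hat M)+(k+1)v\le e_k(M)+2(k+1)v.
$$
Drawing arms from $\sigma$ adds a martingale with increments bounded by $1$ in each objective. By Lemma 1,
$$
\frac{R(T)}T\le\int e_k(\mu(x))\,d\nu_T(x)+2(k+1)v+\frac{Km^dn+\sqrt{qT}+1}T. \tag{5}
$$
The last two terms tend to zero.

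If $\psi$ is u.s.c., then $e_k=\gamma_k$ is continuous and decreases to zero on the compact set $\mathcal M$. By Dini's theorem the convergence is uniform. This proves part 1.

If the process is regular, fix $s>0$ and let $B_k=\{x:e_k(\mu(x))>s\}$. Pointwise convergence gives $\lambda(B_k)\to0$, so $\sup_T\nu_T(B_k)\to0$. The integral in (5) is thus at most $s+o(1)$. This proves sufficiency in part 2.

*Part 3.* Suppose a learner succeeds on every constant instance $M$. Then $G_T(M)\in\mathcal C(M)$ and $G_T(M)\ge\psi(M)-o(1)$. By Lemma 3, the functions $G_T$ are continuous and converge pointwise to $\psi$. So $\psi$ is of Baire class one.

*Lower bounds in part 2.* Since $\psi$ is not u.s.c., there are a matrix $M^0$, an objective $i$ and $c>0$ such that
$$
\psi^i(M)\ge\psi^i(M^0)+c\quad\text{for some matrices $M$ arbitrarily close to }M^0. \tag{6}
$$
Take $\eta$ from Lemma 3(b) for $M^0$ and $\delta=c/2$. If $R(T)\le\eta T$ on the constant instance $M^0$, then $G_T^i(M^0)\le\psi^i(M^0)+c/2$. By Lemma 3(a), $R(T)\ge cT/4$ on a close enough $M$ from (6). The worst-case regret is therefore linear.

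That instance depends on $T$. Appendix A shows that under a process that is not regular, the learner fails on one fixed instance. ∎

**Corollary 1.** The lexicographic benchmark is in case 1 for $q\le2$ and in case 2 for every $q\ge3$.

*Proof.* The average of the rows with weights proportional to $\exp(\sum_ik^{q+1-i}M_a^i)$ is continuous in $M$, and it tends to $\psi(M)$ as $k\to\infty$. So $\psi$ is of Baire class one.

The coordinate $\psi^1$ is continuous. An arm that is optimal along a sequence $M^j\to M$ maximizes the first objective at $M$, so its second coordinate there is at most $\psi^2(M)$. Hence $\psi^2$ is u.s.c.

For $q\ge3$, define $M(\theta)$ by
$$
M_2(\theta)=(\tfrac12+\theta,0,1,0,\dots,0),\qquad M_a(\theta)=(\tfrac12,1,0,0,\dots,0)\quad(a\ne2). \tag{7}
$$
Then $\psi^3(M(\theta))=\mathbb 1\{\theta>0\}$, which is not u.s.c. ∎

**Remark 1.** In (7), the first two objectives always determine the optimal row. The obstruction is thus present even in what [1] calls the degenerate case.

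### C. Minimax Regret for Three or More Objectives

In this subsection $\psi$ is the lexicographic benchmark and $q\ge3$.

**Theorem 2.** For every $\kappa>0$, the minimax value of $R(T)$ over all instances and processes that satisfy Assumptions 1 and 2 is
$$
\tilde\Theta\big(T^{1-\kappa/(2+D+\kappa)}\big)=\tilde\Theta\big(T^{(2\alpha+d)/((2+\kappa)\alpha+d)}\big).
$$
The lower bound holds for i.i.d. contexts with a known law.

*Proof.* Let $h=T^{-1/(2+D+\kappa)}$. Run Algorithm 1 with $m=\lceil h^{-1/\alpha}\rceil$, $n=\lceil h^{-2}\rceil$ and $\mathrm{Lex}_{Hh}$. On the event of Lemma 1, Lemma 2 shows that every round after exploration in its cube plays an optimal arm, unless $\Delta(\mu(x_t))\le4Hh$. Thus
$$R(T)\le Km^dn+C_0T(4Hh)^\kappa+1=\tilde O(Th^\kappa).$$
The lower bound is proved in Appendix D. ∎

The next two lemmas analyze Algorithm 2 under Assumptions 1 and 2, for i.i.d. contexts with density at least $c_0$.

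**Lemma 4.** The audit claims $\tilde O(N^{1-b})$ rounds. In a complete epoch, its output $V'$ satisfies $\mathrm E\|V'-V\|=\tilde O(N^{-b})$.

*Proof.* See Appendix B. ∎

**Lemma 5.** In an epoch with target $\hat V$, possibly cut short by the horizon, the expected largest positive regret is
$$\tilde O\big(N\,\mathrm E\|\hat V-V\|+N^{1-b}+Nh^{1+\kappa}+\sqrt N\big).$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $\alpha\kappa\le1$, and let $C_0$ exceed a constant that depends on $L,\kappa,d$. Let $R^*(T)$ be the minimax regret under Assumptions 1 and 2 for i.i.d. contexts with density at least $c_0$. With $\beta$ as in (3),
$$
\tilde\Omega\big(T^{1-\beta}\big)\le R^*(T)\le\tilde O\big(T^{1-\min\{\beta,1/3\}}\big).
$$
In particular, $R^*(T)=\tilde\Theta(T^{1-\beta})$ if $\kappa\le2$ or $d\ge3$.

*Proof.* By (3), $h^{1+\kappa}\le N^{-b}$. Lemmas 4 and 5 then bound the regret of each epoch by $\tilde O(N^{1-b})$, and summing gives the upper bound. The lower bound is proved in Appendix D.

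If $\kappa\le2$, the second term in $\beta$ is at most $1/3$. If $d\ge3$, then $D\ge3/\alpha\ge2\kappa+1$, so the third term is at most $1/3$. ∎

Each term in $\beta$ has its own cause. The first comes from gaps too small to detect. The second is the cost of checking that apparent ties are real. The third is the cost of locating small gains in the dominant objective.

## VI. Extensions

We now ask whether the positive results survive in two larger models. In both cases they fail on a fixed instance.

### A. Continuous Rewards Without Similarity Information

**Theorem 4.** Let $K=q=2$, let $\psi$ be lexicographic, and let the contexts be i.i.d. uniform on $[0,1]$. For every learner there is a continuous $\mu$ on which $R(T)$ is not $o(T)$.

*Proof.* For continuous $f:[0,1]\to[0,\frac12]$, use the rows $(\frac12,0)$ and $(\frac12-f(x),1)$. Let $y_T(f)$ be the expected fraction of plays of arm 2. Suppose the learner succeeds for every $f$. Objective 1 forces $y_T(f)\to0$ when $f>0$ everywhere. Objective 2 forces $\liminf_T y_T(f)\ge\frac12$ when $f$ vanishes on a set of measure at least $\frac12$.

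By coupling, $|y_T(f)-y_T(f')|\le T\sup|f-f'|$. Also, $y_T(f)$ is a finite sum of integrals of the form $\int\Phi(x_1,\dots,x_T)\prod_tl_t(f(x_t))\,dx$, with $\Phi$ bounded and each $l_t$ affine. It is therefore continuous along bounded weak-\* convergent sequences. This is immediate when $\Phi$ is a product of functions of one variable, and such products span a dense subspace of $L^1$.

Start with $f_0=0$ and $T_0=1$. At step $j$, let $\delta_j=4^{-j-3}/T_{j-1}$, and choose $T_j>T_{j-1}$ with $y_{T_j}(f_{j-1}+\delta_j)<1/8$.

Let $\omega_j$ be the 1-periodic function with one triangular spike per period, of base $2^{-j-1}$ and height $2^{j+2}$. Its mean is $1$. As the integer $s$ grows, $f_{j-1}(x)+\delta_j\omega_j(sx)$ converges weak-\* to $f_{j-1}+\delta_j$. Let $f_j$ be a member of this sequence with $y_{T_j}(f_j)<1/8$.

The $f_j$ converge uniformly to a continuous $f$, with $\sup|f-f_j|\le1/(16T_j)$. So $y_{T_j}(f)<1/4$ for every $j$. But $f$ vanishes outside a set of measure at most $\sum_j2^{-j-1}=\frac12$, a contradiction. ∎

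### B. A Continuum of Arms

**Theorem 5.** Consider the non-contextual problem with arms $a\in[0,1]$, three lexicographic objectives and 1-Lipschitz expected rewards. For every learner there is an instance on which $R(T)$ is not $o(T)$.

*Proof.* Suppose a learner succeeds on every instance. Let $\chi_1,\chi_2,\dots$ be nonzero 1-Lipschitz tent functions with disjoint supports in $[0,\frac12]$, and consider
$$
\mu_a=\Big(\tfrac12-\sum_js_j\chi_j(a),\ \ \tfrac12+\sum_j\delta_j\chi_j(a),\ \ a\Big).
$$
Set $\delta_1=1$ and $T_0=1$. At step $j$, the numbers $s_1,\dots,s_{j-1}$ and $\delta_1,\dots,\delta_j$ are positive. Let $\mu^{(j)}$ be the instance with all other coefficients zero. Its optimal arm is the peak of $\chi_j$.

On $\mu^{(j)}$, objective 1 forces the expected average of $\chi_l(a_t)$ to tend to zero for each $l<j$. Objective 2 then forces the expected fraction of plays in the support of $\chi_j$ to tend to one. Choose $T_j>T_{j-1}$ with $G^3_{T_j}(\mu^{(j)})\le5/8$, and set $s_j=\delta_{j+1}=1/(32T_j)$.

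The final instance $\mu$ is within $1/(32T_j)$ of $\mu^{(j)}$. The coupling of Lemma 3(a) gives $G^3_{T_j}(\mu)\le3/4$. Every $s_j$ is positive, so the optimal arm of $\mu$ is $a=1$. Hence $R(T_j)\ge T_j/4$ for all $j$. ∎

In the Lipschitz model of [3], some restriction such as a trade-off bound is therefore needed even for consistency.

## VII. Illustrative Results

Theorem 1 is easy to apply. Every semialgebraic benchmark is of Baire class one, because the preimages of open intervals under its coordinates are $F_\sigma$ sets. For these benchmarks only upper semicontinuity has to be checked.

**Concave welfare.** The maximizer over $\mathcal C(M)$ of a continuous, strictly increasing and strictly concave function depends continuously on $M$. Such a benchmark is in case 1 for every $q$.

**Leximin fairness.** This rule maximizes the smallest coordinate, then the second smallest, and so on. For $q=2$, every limit of leximin points maximizes the smallest coordinate. By convexity, all such maximizers lie on one horizontal or vertical segment, and the leximin point dominates them. So case 1 applies. For $q=3$, take the rows $(\frac14,1,\frac12)$ and $(\frac14+\theta,\frac12,1)$. Then $\psi^3=\frac34$ at $\theta=0$, while $\psi^3=1$ for small $\theta>0$. So case 2 applies.

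**Weighted sums.** Maximize the sum of two objectives and break ties by the first. The rows $(\frac34,\frac14)$ and $(\frac14,\frac34+\theta)$ show that this benchmark is in case 2.

**Rates.** Take $\alpha=\kappa=1$ and any $q\ge3$. For arbitrary contexts the minimax regret is $\tilde\Theta(T^{(d+2)/(d+3)})$, the rate obtained in [1] for two objectives. With a density bounded below, it is $\tilde\Theta(T^{3/4})$ for $d=1$ and $\tilde\Theta(T^{(d+1)/(d+2)})$ for $d\ge2$.

## VIII. Conclusion

We classified all Pareto optimal benchmarks by the context processes under which they can be learned in every objective. For lexicographic optimality, two objectives can always be learned, while three or more can be learned exactly under regular processes. We also found the minimax regret under a margin condition, up to logarithmic factors.

The bounds of Theorem 3 do not match when $\beta>1/3$, which requires $d\le2$, $\kappa>2$ and $\alpha<1/2$. The algorithms for Theorems 2 and 3 use the parameters of the assumptions, and we have not optimized their dependence on $K$ and $q$.

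## Appendix A: Necessity of Regularity in Theorem 1

Assume (6). Suppose that the process is not regular and that some learner succeeds on every instance.

**Small sets that are visited often.** Let $\lambda_0=\sum_T2^{-T}\nu_T$. There are $\varepsilon>0$, sets $B_k$ and times $T_k$ with $\lambda_0(B_k)\to0$ and $\nu_{T_k}(B_k)>\varepsilon$. Since $\nu_T\le2^T\lambda_0$, we have $T_k\to\infty$. Pass to a subsequence along which $T_k$ increases and $\nu_{T_k}$ converges weakly to some $\nu$.

Remove from every $B_k$ a $\lambda_0$-null set that carries the part of $\nu$ singular to $\lambda_0$. This leaves $\nu_{T_k}(B_k)$ unchanged and ensures that $\nu(B_k)\to0$. By inner regularity we may take $B_k$ compact. Choose closed neighborhoods $F_k$ of $B_k$ so small that
$$(\lambda_0+\nu)(F_k)\to0,\qquad\nu_{T_k}(F_k\setminus B_k)\to0.$$
Let $\chi_k:\mathcal X\to[0,1]$ be Lipschitz, equal to $1$ on $B_k$ and equal to $0$ outside $F_k$.

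**The instance.** Let $\delta=c\varepsilon/4$, and take $\eta\le\delta$ from Lemma 3(b) at $M^0$. Decrease $\eta$ so that every entry of $M^0$ other than $0$ and $1$ lies in $[\eta,1-\eta]$.

Start from $\mu^{(0)}\equiv M^0$. At step $j$ we choose an index larger than the previous one, and denote its objects by $t_j,B^j,F^j,\chi^j$. We take it so large that:

- (a) $\nu(F^j)<\eta2^{-j-3}$, and $\nu_{t_l}(F^j)<\eta2^{-j-3}$ for all $l<j$;
- (b) $\nu_{t_j}(\bigcup_{l<j}F^l)<\eta/8$ and $\nu_{t_j}(F^j\setminus B^j)<\eta/8$;
- (c) $R(t_j)\le\eta t_j/2$ on $\mu^{(j-1)}$.

The first part of (b) is possible by the portmanteau theorem, since the union is closed and has $\nu$-measure below $\eta/8$.

Now set $\mu^{(j)}=\mu^{(j-1)}+\chi^j\cdot(M^j-M^0)$. Here $M^j$ satisfies (6), and is so close to $M^0$ that the added term has Hölder constant at most $L2^{-j}$ and norm at most $2^{-j}\eta/(qt_j+1)$.

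Each $\mu^{(j)}$, and the limit $\mu$, satisfies Assumption 1 and stays within $\eta$ of $M^0$. They take values in $\mathcal M$, because entries of $M^0$ equal to $0$ or $1$ are only moved inward.

**The regret at time $t_j$.** On $\mu^{(j-1)}$, (b) and (c) give $G_{t_j}\ge\psi(M^0)-\eta$. Moreover, $G_{t_j}$ is within $\eta$ of $\mathcal C(M^0)$. Lemma 3(b), followed by Lemma 3(a), yields
$$G^i_{t_j}(\mu)\le\psi^i(M^0)+\delta+\eta.$$

Let $E_j=(F^j\setminus B^j)\cup\bigcup_{l\ne j}F^l$. By (a) and (b), $\nu_{t_j}(E_j)<\eta$. Outside $E_j$, the instance $\mu$ equals $M^j$ on $B^j$ and $M^0$ elsewhere. Therefore
$$\int\psi^i(\mu(x))\,d\nu_{t_j}(x)\ge\psi^i(M^0)+c\varepsilon-\eta.$$
On the single instance $\mu$ we obtain $\mathrm E\,\mathrm{Reg}^i(t_j)\ge c\varepsilon t_j/4$ for every $j$. This is a contradiction. ∎

## Appendix B: Proof of Lemma 4

We may assume that the audit is not skipped. Since $2^J\le\varepsilon^{-1/\kappa}$,
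$$W_\ell4^\ell\le\max\{\varepsilon^{-2},\varepsilon^{-1-2/\kappa}\}+\varepsilon^{-2/\kappa}\le2N\varepsilon.$$
The last step uses $b\le1/3$ and $b\le\kappa/(2+2\kappa)$. So the audit claims at most $2(K+1)(J+1)N\varepsilon$ rounds.

Since $b\le\kappa/(2+D)$, we have $2^{J(2+D)}\le c_1N$. There are thus at most $N$ cubes. After the anchors, each receives on average at least $c_0N2^{-d-1-JD}\ge2K4^J$ arrivals. By the Chernoff bound, a required sample is missing with probability at most $N\exp(-K4^J/4)=O(1/N)$.

For the analysis, define $\pi_\ell$ in *every* cube from the rewards that the labels would have produced, adding independent fictitious rounds if needed. These policies are independent of the anchor rounds. They agree with the algorithm's policies wherever it evaluates them. By Lemmas 1 and 2, with probability at least $1-1/T$ they satisfy
$$\Pr\nolimits_x\big(\pi_\ell(x)\ne a^*(\mu(x))\big)\le C_0(4H2^{-\ell})^\kappa\qquad(0\le\ell\le J).$$

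Condition on such policies. The mean of (4) telescopes to $\mathrm E_x\,\mu_{\pi_J(x)}(x)$, which is within $\tilde O(2^{-\kappa J})=\tilde O(\varepsilon)$ of $V$.

The anchors are independent, and each reward coordinate has second moment at most $2$. So each coordinate of (4) has variance at most
$$\sum_{\ell=0}^J\frac{4K\Pr_x(\pi_\ell(x)\ne\pi_{\ell-1}(x))}{W_\ell}=\tilde O(\varepsilon^2).$$
Clipping cannot increase the error, and it bounds the error by $1$ on the two failure events. ∎

## Appendix C: Proof of Lemma 5

If $3v>1/2$, then $N$ is at most polylogarithmic in $T$ and the claim is trivial. Assume $3v\le1/2$. We work on the event of Lemma 1, whose complement contributes at most $1$ to the expected regret. All sums run over the rounds of the epoch.

Write $a_t^*=a^*(\mu(x_t))$ and $y_t=\mathbb 1\{\Delta(\mu(x_t))\le12v\}$, so that $\mathrm Ey_t\le\phi$. Suppose $y_t=0$ and $u_{a_t^*}\le3v$. Applying Lemma 2 to the arms used in step 6 shows that the rule returns $a_t^*$. It follows that $z_t(a_t^*)\le y_t$ in every round.

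**One round.** Define
$$
Q_t=\sum_{i\ge1}w_t^i\big(\mu^i_{a_t^*}(x_t)-\mu^i_{a_t}(x_t)\big)+w_t^0\big(z_t(a_t)-z_t(a_t^*)\big).
$$
In audit rounds, $Q_t\le1$. In the other rounds we use $\mu_a^i+u_a\le\hat\mu_a^i+2u_a\le\mu_a^i+3u_a$. Step 7 then gives $Q_t\le(3u_{a_t}-u_{a_t^*})^+$.

If $Q_t>0$ and $u_{a_t}\le v$, then $a_t\ne a_t^*$ and both arms are used in step 6. In that case $y_t=1$ or $z_t(a_t)=1$. Hence, outside the audit,
$$
Q_t\le3u_{a_t}\mathbb 1\{u_{a_t}>v\}+3v\big(z_t(a_t)+y_t\big). \tag{8}
$$
The inequality $u_a>v$ requires $k_a<h^{-2}$. The first term of (8) therefore sums to $\tilde O(1/h)$ for each cube and arm, and to $\tilde O(h^{-1-D})=\tilde O(Nh^{1+\kappa})$ in total.

**All rounds.** Let $X^i=\sum_tg_t^i$ and $X=\max_{0\le i\le q}X^i$. The regret bound for projected gradient ascent [20] states that
$$X\le\sum_tw_t\cdot g_t+\sqrt N+\frac1{2\sqrt N}\sum_t\|g_t\|_2^2.$$
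The last two terms have expectation $O(\sqrt N)$. Moreover, $w_t\cdot g_t\le Q_t+\|\hat V-V\|+\xi_t$, where
$$
\xi_t=\sum_{i\ge1}w_t^i\big(V^i-\psi^i(\mu(x_t))+\mu^i_{a_t}(x_t)-r_t^i\big)+w_t^0(y_t-\mathrm Ey_t).
$$
The weight $w_t$ is fixed before $x_t$ arrives. So the $\xi_t$ are martingale differences with bounded variance, and $\mathrm E|\sum_t\xi_t|=O(\sqrt N)$.

Sum (8), and use $\sum_tz_t(a_t)\le X^++N\phi$ together with the count of audit rounds in Lemma 4. This gives $X^+\le3vX^++Z$ for a random variable $Z\ge0$ with
$$\mathrm EZ=\tilde O\big(N\,\mathrm E\|\hat V-V\|+N^{1-b}+Nh^{1+\kappa}+vN\phi+\sqrt N\big).$$
Thus $X^+\le2Z$. Also, $v\phi=\tilde O(h^{1+\kappa})$.

Finally, the regret of the epoch in objective $i$ equals
$$X^i+\sum_t(V^i-\hat V^i)+\sum_t\big(\psi^i(\mu(x_t))-V^i+r_t^i-\mu^i_{a_t}(x_t)\big).$$
The last sum is a martingale with expected absolute value $O(\sqrt N)$. ∎

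## Appendix D: Lower Bounds in Theorems 2 and 3

Throughout, $T$ is large and $R$ denotes the learner's worst-case value of $R(T)$ over the class.

### 1) The instances

We use $\mu(x)=M(f(x))$ from (7). Then $\Delta=|f|$ where $f\ne0$, and $\Delta=1$ elsewhere. Let $Y$ count the plays of arm 2, and let $Y^*$ count the rounds with $f(x_t)>0$. Then
$$\mathrm{Reg}^2(T)=Y-Y^*=-\mathrm{Reg}^3(T),\qquad\text{so}\qquad\mathrm E|Y-Y^*|\le R. \tag{9}$$

Given a small $h$, let $m=\lceil h^{-1/\alpha}\rceil$ and $c_2=\min\{L,1\}/16$. For $p\in\mathcal P_m$, put
$$\chi_p(x)=\big(2m\,\mathrm{dist}(x,\mathbb R^d\setminus p)\big)^\alpha\in[0,1].$$
We take $f=\sum_p\theta_p\chi_p$ with $|\theta_p|\le c_2h$. Its Hölder constant is at most $2(2m)^\alpha c_2h\le L$.

Suppose the contexts are uniform and $\alpha\kappa\le1$. Then $\Pr(\chi_p\le s\mid x\in p)\le ds^\kappa$ for all $s>0$. If the nonzero coefficients have size at least $\tau$ and their cubes have total volume $\varphi$, it follows that
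$$\Pr(\Delta\le u)\le d\varphi(u/\tau)^\kappa\qquad(u<1). \tag{10}$$
Every use of (10) below gives Assumption 2 once $C_0\ge2dc_2^{-\kappa}$.

### 2) Gaps that cannot be detected

Let $n=2\lceil\log T\rceil$ and $\tau=c_2h/(n+1)$. Suppose the contexts are i.i.d., and select $S\le T$ cubes, each with $\Pr(\chi_p>0)=\rho$. We claim that if $T\rho h^2\le1$, and the instances below belong to the class, then
$$R\ge\frac{TS\rho}{2\sqrt{2n}}-1. \tag{11}$$

On the selected cubes draw $\theta_p=\tau(2k-n-1)$ independently, and set $\theta_p=0$ elsewhere. Here $k$ is $\mathrm{Binomial}(n,\frac12)$, conditioned to be even under the first prior and odd under the second. On the selected cubes, $\tau\le|\theta_p|\le c_2h$.

The $n$th finite difference of a polynomial of degree below $n$ vanishes. So the two priors have the same moments of all orders below $n$. Their probabilities of $\theta_p>0$ differ by
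$$2^{1-n}\binom{n-1}{n/2}=2^{-n}\binom n{n/2}\ge\frac1{\sqrt{2n}}.$$
The two values of $\mathrm EY^*$ therefore differ by at least $TS\rho/\sqrt{2n}$.

Reveal the first reward of arm 2 in every round, coded as $s_t=\pm1$. No other reward depends on $f$. Condition on the contexts, and let $N_p$ be the number of rounds with $\chi_p(x_t)>0$. Relative to fair coins, these rounds have likelihood $\prod_t(1+2\theta_p\chi_p(x_t)s_t)$.

Expand this product in the orthonormal monomials in the $s_t$. The squared $L^2$ distance between the two mixture likelihoods is at most
$$4\sum_{j\ge n}\binom{N_p}j(2c_2h)^{2j}.$$
Since $\mathrm E\binom{N_p}j\le(T\rho)^j/j!$, the expectation of this bound is at most $8/n!$.

Given the contexts, the cubes are independent. So the total variation distance between the two experiments is at most $S\sqrt{2/n!}\le2/T$. The two values of $\mathrm EY$ thus differ by at most $2$, and (9) gives (11).

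*Theorem 2.* Take $h=T^{-1/(2+D+\kappa)}$ and $S=m^d$. Spread context mass $\tau^\kappa$ evenly over the centers of the cubes, and put the rest at the origin, where $f=0$. Assumption 2 holds with $C_0=1$, and $\rho\le h^{\kappa+D}$. By (11), $R=\tilde\Omega(Th^\kappa)$.

*First term of $\beta$.* This term is the minimum only if $D\ge2\kappa$, which we may therefore assume. Take uniform contexts, $h=T^{-1/(2+D)}$ and $S=\lfloor m^d\tau^\kappa\rfloor$, which tends to infinity. Then $\rho\le h^D$, and (10) and (11) give $R=\tilde\Omega(Th^\kappa)$.

In the two remaining parts the contexts are uniform and $\tau=c_2h$. We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\theta))\le4\theta^2$ for $|\theta|\le\frac14$, the chain rule for relative entropy, and Pinsker's inequality.

### 3) The cost of checking ties

Take $h=T^{-1/(2+2\kappa)}$ and $S=\lceil m^dh^\kappa\rceil$. Since $\kappa\le D$, a group of $S$ cubes has volume $\varphi\in[h^\kappa,2h^\kappa]$. There are at least $1/(2\varphi)$ disjoint groups.

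Suppose $R\le T\varphi/32$. Under $f=0$, (9) gives $\mathrm EY\le T\varphi/32$. So $Y\le T\varphi/4$ with probability at least $7/8$. Moreover, some group receives at most $T\varphi^2/16$ expected plays of arm 2.

Set $\theta_p=\tau$ on that group. The relative entropy from the old law of the history to the new one is at most $\tau^2T\varphi^2/4\le1/256$. Under the new instance, $Y\le T\varphi/4$ therefore still holds with probability at least $3/4$.

Under this instance, $Y^*\ge T\varphi/2$ also holds with probability at least $3/4$. By (9), $R\ge T\varphi/8$, a contradiction. Hence $R=\Omega(Th^\kappa)$, which gives the second term of $\beta$.

### 4) The cost of locating gains

The third term of $\beta$ is the minimum only if $\kappa<D$, which we may assume. Take $h=T^{-1/(2+D+\kappa)}$ and $\varphi=h^\kappa$. Independently for each cube, let $\theta_p=\tau$ with probability $\varphi$, and $\theta_p=0$ otherwise.

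The mean number $\varphi m^d$ of nonzero coefficients grows polynomially in $T$. So their cubes have total volume at most $2\varphi$ with probability at least $1-1/T$. By (10), the prior average of $R(T)$ is at most $R+1$.

We may assume $R+1\le T\varphi$, since otherwise the claimed bound already holds. Then $\mathrm EY\le2T\varphi$. Let $Y_p$ count the plays of arm 2 in $p$. At least half of the cubes satisfy
$$\mathrm E[Y_p\mid\theta_p=0]\le8T\varphi m^{-d}.$$
Fix such a cube. By convexity of relative entropy, the laws given $\theta_p=0$ and $\theta_p=\tau$ have relative entropy at most $32\tau^2T\varphi m^{-d}\le1/8$. Their total variation distance is therefore at most $1/4$.

The concentric cube with half the side length has $\chi_p\ge1/2$, and it receives on average $\Lambda=T(2m)^{-d}\to\infty$ contexts. With probability $1-o(1)$ it receives at least $\Lambda/2$. By Markov's inequality,
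$$\Pr(Y_p>\Lambda/4\mid\theta_p=0)\le2^{d+5}\varphi=o(1).$$
Given $\theta_p=\tau$, the cube thus contributes at least $\tau\Lambda/8$ to $\mathrm{Reg}^1(T)$ with probability at least $1/2$.

Every round contributes a nonnegative amount to $\mathrm{Reg}^1(T)$. Summing over the cubes,
$$R+1\ge\frac{m^d}2\cdot\varphi\cdot\frac{\tau\Lambda}{16}=\Omega(Th^{1+\kappa}).$$
This gives the third term of $\beta$. ∎
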